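# A Counting Proof of the Fractional Kirchberger Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional Kirchberger theorem of Lee, Shabbir, and Abbas concerns two-class datasets in $E^d$. It states that if an $\alpha$ fraction of the $(d+2)$-point subsets are linearly separable, then some hyperplane correctly classifies at least a $1-(1-\alpha)^{1/(d+2)}$ fraction of the data. We prove this bound, and its finite-sample refinement, by grouping subsets according to their support vectors and comparing one coefficient in a binomial identity. The proof needs no Helly-type theorem, simplicial collapse, rank estimate, or general position assumption on the data. The same count improves the exponent to $1/(d+1)$, which we show is best possible. In particular, the assertion that the original bound is optimal is false for datasets, although it holds for general convex sets.**

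***Index Terms*—Kirchberger theorem, fractional Helly theorem, linear separability, support vectors, double counting**

## I. Introduction

*If every hyperplane makes many mistakes on a dataset, how many small subsets must reveal this?* The starting point is a classical result [1].

**Theorem 1.1. (Kirchberger)** *A finite two-class dataset in $E^d$ is strictly linearly separable whenever all its subsets of at most $d+2$ points are.*

One unavoidable mistake therefore produces one small witness. Lee, Shabbir, and Abbas [2, Theorem 1.3] gave a quantitative version. They translate the problem into one about halfspaces and then invoke the optimal fractional Helly theorem, which carries all of the difficulty. Here we prove their bound directly.

Throughout, the dataset consists of points $X_i\in E^d$ with labels $y_i\in\{\pm1\}$, indexed by $[n]=\{1,\dots,n\}$, where $d\ge1$ and $n\ge d+2$. "Separable" means strictly linearly separable. We use the following notation:

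- $N$ is the number of non-separable $(d+2)$-subsets, and $\alpha=1-N/\binom n{d+2}$.
- $\beta n$ is the largest size of a separable subset.
- $m=(1-\beta)n$ is the least number of mistakes made by a linear classifier.

### A. Our Results

Our main contribution is a short proof of the following theorem. Theorem 1.1 is not used in the proof.

**Theorem 1.2. (Fractional Kirchberger)** *If $\alpha>0$, then $N\ge\binom{m+d+1}{d+2}$. Consequently,*
$$\beta\ge 1-(1-\alpha)^{1/(d+2)}.$$

The statement in [2] adds that this bound on $\beta$ is optimal, but no extremal datasets are given there. That clause is incorrect, because our argument also gives a bound that is strictly larger for every $\alpha\in(0,1)$.

**Theorem 1.3. (Improved Exponent)** *If $\alpha>0$, then $N\ge\frac n{d+2}\binom{m+d}{d+1}$. Consequently,*
$$\beta\ge 1-(1-\alpha)^{1/(d+1)}.$$

The next result replaces the optimality clause.

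**Theorem 1.4. (Optimality of the Exponent)** *For all $m\ge1$ and $n>2m+d$, some dataset with these parameters has $\alpha>0$ and $N\le n\binom{m+d}{d+1}$. Hence the exponent $1/(d+1)$ in Theorem 1.3 cannot be increased.*

Section II introduces support sets and reviews earlier proofs. Section III proves Theorem 1.2, using only the definitions in Section II-A. Section IV treats optimality, and Section V concludes.

## II. From Local to Global: Support Sets

### A. Inequalities and Their Support Sets

Let $\ell_1,\dots,\ell_n$ be affine functions on $E^{k-1}$. In the application, $w\in E^{k-1}$ is a classifier, and $\ell_i(w)>0$ says that it labels point $i$ correctly.

**Definition 2.1. (Feasible Set)** *A set $R\subseteq[n]$ is feasible if some $w$ satisfies $\ell_i(w)>0$ for all $i\in R$.*

Fix thresholds $c_1,\dots,c_n>0$ with two properties:

- **(T1)** For each feasible $R$, some $w$ satisfies $\ell_i(w)\ge c_i$ for all $i\in R$.
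- **(T2)** No pair $(w,s)\in E^{k-1}\times\mathbb R$ satisfies more than $k$ of the equations $\ell_i(w)+s=c_i$.

Such thresholds exist. There are finitely many feasible sets, so (T1) holds whenever the $c_i$ are small enough. Any $k+1$ of the equations involve only $k$ unknowns, so they are solvable only when $(c_1,\dots,c_n)$ lies in a proper affine subspace. Finitely many such subspaces cannot cover an open box.

**Definition 2.2. (Optimum and Support)** *For $R\subseteq[n]$, consider the pairs $(w,s)$ with*
$$s\ge0,\qquad \ell_i(w)+s\ge c_i\quad(i\in R).\tag{1}$$
*The optimum $(w_R,s_R)$ is obtained by minimizing first $s$ and then $\|w\|$. The support of $R$ is the set of $i\in R$ with $\ell_i(w_R)+s_R=c_i$.*

The optimum exists and is unique. Indeed, (1) defines a non-empty polyhedron, on which $s$ is bounded below and so attains its minimum. The corresponding vectors $w$ form a closed convex set, which has a unique shortest element.

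One may view (1) as a soft-margin classifier with a single slack variable shared by all points. The support is then its set of support vectors.

### B. Fractional Helly and Earlier Proofs

The optimal fractional Helly theorem is due to Kalai [3], who used exterior algebra, and independently to Eckhoff [4]. Alon and Kalai [5] derived it from a set-pair inequality that is itself proved algebraically.

The simplest proof known to us is that of Chakraborti, Cho, Kim, and Kim [6]. Like its predecessors, it starts from Wegner's theorem [7] that nerves of convex sets in $E^d$ are $d$-collapsible. It then normalizes the collapsing sequence, converts it into a weak saturation process, and bounds that process by a rank computation in a space of polynomials. Our proof uses none of these steps. On the other hand, it is geometric and does not cover abstract $d$-collapsible complexes.

Grouping subsets by the constraints that determine their optimum is an established idea. Clarkson [8], Gärtner and Welzl [9], and Welzl [10] use it to count bases by their number of violated constraints in nondegenerate problems whose bases all have the same size. Campi and Garatti [11] give a probabilistic counterpart. Our count follows this idea. To reach arbitrary datasets, we combine it with the standard slack variable in (1) and with an inequality, (4) below, that accommodates supports of different sizes. We have not found this derivation in the literature.

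## III. The Bound on Classification Performance via Counting

The first lemma describes all the sets that share a given support.

**Lemma 1.** *Let $B$ be the support of some set, and put*
$$F_B=\{j\in[n]:\ell_j(w_B)+s_B>c_j\}.$$

*(a) We have $|B|\le k$ and $B\cap F_B=\emptyset$. The sets with support $B$ are exactly the sets $B\cup S$ with $S\subseteq F_B$.*

*(b) If $B$ is feasible, then so is $B\cup F_B$.*

*Proof.* (a) Let $R$ have support $B$. Then $|B|\le k$ by (T2). We claim that $R$ and $B$ have the same optimum. Otherwise the optimum of $B$ is strictly better, and we take a short step toward it from $(w_R,s_R)$. This lowers $s$, or keeps $s$ fixed and lowers $\|w\|$. The constraints of $B$ and $s\ge0$ survive by convexity, and those of $R\setminus B$ survive because they were strict. This contradicts the optimality of $(w_R,s_R)$.

It follows that $B\cap F_B=\emptyset$ and $R\setminus B\subseteq F_B$. Conversely, the constraints in any $S\subseteq F_B$ hold strictly at the optimum of $B$, so $B\cup S$ has that same optimum and has support $B$.

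(b) By (T1), $s_B=0$. Thus $\ell_j(w_B)\ge c_j>0$ for every $j\in B\cup F_B$. ∎

The second lemma counts the subsets of $[n]$, one support at a time.

**Lemma 2.** *Let $m\ge1$ and $n\ge m+k-1$. If no feasible set has more than $n-m$ elements, then at least $\binom{m+k-1}{k}$ of the $k$-subsets of $[n]$ are infeasible.*

*Proof.* For each support $B$, let $f_B=|F_B|$ and $v_B=n-|B|-f_B$. Summing $z^{n-|R|}$ over all $R\subseteq[n]$ and using Lemma 1(a), we get
$$(1+z)^n=\sum_B z^{v_B}(1+z)^{f_B}.\tag{2}$$
Put $h=n-(m+k-1)\ge0$ and divide by $(1+z)^h$. As power series in $z$,
$$(1+z)^{m+k-1}=\sum_B z^{v_B}(1+z)^{f_B-h}.\tag{3}$$

Compare the coefficients of $z^{m-1}$. Only supports with $v_B<m$ contribute. For these,
$$f_B-h=(m-1-v_B)+(k-|B|),$$
and both summands are non-negative. Therefore
$$\binom{m+k-1}{k}=\sum_{B:\,v_B<m}\binom{f_B-h}{k-|B|}\le\sum_{B:\,v_B<m}\binom{f_B}{k-|B|}.\tag{4}$$

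By Lemma 1(a), the last sum counts the $k$-sets whose support $B$ has $v_B<m$. For such a support, $B\cup F_B$ has more than $n-m$ elements and is infeasible. By Lemma 1(b), $B$ is infeasible, and hence so is every $k$-set counted. ∎

**Theorem 1.2. (Fractional Kirchberger)** *If $\alpha>0$, then $N\ge\binom{m+d+1}{d+2}$. Consequently, $\beta\ge1-(1-\alpha)^{1/(d+2)}$.*

*Proof.* We may assume $m\ge1$. For $w=(a,b)\in E^d\times\mathbb R$, set
$$\ell_i(w)=y_i(\langle a,X_i\rangle+b).\tag{5}$$
The feasible sets are exactly the separable sets. (A solution with $a=0$ occurs only for a set within one class, which a distant hyperplane also separates.) Since $\alpha>0$, we have $n-m\ge d+2$. Lemma 2 with $k=d+2$ gives the bound on $N$, and so
$$1-\alpha\ \ge\ \frac{\binom{m+d+1}{d+2}}{\binom n{d+2}}=\prod_{j=0}^{d+1}\frac{m+j}{n-j}\ \ge\ \Big(\frac mn\Big)^{d+2}=(1-\beta)^{d+2}.\qquad∎$$

*Remark.* The finite-sample refinement in [2, Eqs. (3)–(4)] also follows. By Vandermonde's identity, its condition on $r$ says that $N<\binom{n-r}{d+2}$. Theorem 1.2 then forces $m+d+1<n-r$, which is the stated conclusion $\beta n\ge r+d+2$.

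## IV. Tightness of the Bound

### A. A Better Exponent for Datasets

The functions (5) are homogeneous, so prescribing the value of one of them saves a dimension. This device is known from versions of Kirchberger's theorem with a distinguished point; see Toda [12, Lemma 4.1].

**Theorem 1.3. (Improved Exponent)** *If $\alpha>0$, then $N\ge\frac n{d+2}\binom{m+d}{d+1}$. Consequently, $\beta\ge1-(1-\alpha)^{1/(d+1)}$.*

*Proof.* Assume $m\ge1$ and fix $p\in[n]$. Restrict the $n-1$ functions $\ell_i$ with $i\ne p$ to the $d$-dimensional flat $\{w:\ell_p(w)=1\}$. By rescaling $w$, a set $R\subseteq[n]\setminus\{p\}$ is feasible on this flat exactly when $R\cup\{p\}$ is separable. Feasible sets thus have at most $(n-1)-m$ elements. Also $n-1\ge m+d$, because $\alpha>0$.

Lemma 2 with $k=d+1$ shows that $p$ lies in at least $\binom{m+d}{d+1}$ non-separable $(d+2)$-sets. Summing over $p$ gives the bound on $N$. Since $\binom n{d+2}=\frac n{d+2}\binom{n-1}{d+1}$,
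$$1-\alpha\ \ge\ \frac{\binom{m+d}{d+1}}{\binom{n-1}{d+1}}\ \ge\ \Big(\frac mn\Big)^{d+1}=(1-\beta)^{d+1}.\qquad∎$$

For data in general position, this exponent is implicit in earlier work on depth. In terms of the vectors $y_i(X_i,1)$, the number $m$ is the halfspace depth of the origin, and $N$ counts the simplices containing the origin. Wagner [13] obtained a stronger asymptotic bound in that setting, and Bukh, Matoušek, and Nivasch showed it to be sharp [14, Theorems 1.4 and 1.5]. We use neither result.

### B. Nearly Extremal Datasets

The construction uses the classical alternating labeling of the moment curve.

**Theorem 1.4. (Optimality of the Exponent)** *For all $m\ge1$ and $n>2m+d$, some dataset with these parameters has $\alpha>0$ and $N\le n\binom{m+d}{d+1}$. Hence the exponent $1/(d+1)$ in Theorem 1.3 cannot be increased.*

*Proof.* Take $X_i=(i,i^2,\dots,i^d)$ and $y_i=(-1)^{\min(i,\,2m+d)}$. Affine functions of $X_i$ are the polynomials in $i$ of degree at most $d$. A subset is therefore separable exactly when its labels, read in order, change sign at most $d$ times.

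The full sequence has $2m+d-1$ sign changes. Deleting a point removes at most two, so at least $m$ deletions are needed. Deleting $2,4,\dots,2m$ leaves $d-1$ changes. Hence the least number of mistakes is exactly $m$. Moreover $\alpha>0$, because $n-m\ge d+2$.

A non-separable set $i_0<\dots<i_{d+1}$ has alternating labels. Fix $i_{d+1}$ and let $j=\min(i_{d+1},2m+d)$. Then $i_0<\dots<i_d<j$, and the consecutive differences in this sequence are odd, say $2e_1+1,\dots,2e_{d+1}+1$. They determine the set. Their sum is at most $2m+d-1$, so $e_1+\dots+e_{d+1}\le m-1$. This inequality has $\binom{m+d}{d+1}$ solutions in non-negative integers. Summing over $i_{d+1}$ gives the bound on $N$.

Finally, let $n\to\infty$ with $m/n\to t\in(0,\tfrac12)$. Then $1-\beta\to t$ and $\limsup(1-\alpha)\le(d+2)t^{d+1}$. A general bound $1-\beta\le(1-\alpha)^\gamma$ would give $t\le\big((d+2)t^{d+1}\big)^\gamma$. If $\gamma>1/(d+1)$, this fails for small $t$. ∎

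### C. General Convex Sets

The optimality claim in [2] is inherited from the fractional Helly theorem, where it is correct. Our proof covers that setting as well.

Lemmas 1 and 2 remain valid when each $\ell_i$ is a minimum of finitely many affine functions. The functions are still continuous, (1) still defines a polyhedron, and (T2) still excludes only finitely many proper affine subspaces.

Now take $n$ convex sets in $E^{k-1}$. Choose a common point for each intersecting subfamily, and replace each set by the convex hull of the chosen points it contains. Then take the Minkowski sum of each hull with a sufficiently small open cube centered at the origin. By compactness of the hulls, exactly the same subfamilies intersect as before. Each new set has the form $\{\ell_i>0\}$ with $\ell_i$ as above, where $\ell_i=-1$ for an empty set.

Lemma 2 thus gives the bound of Kalai and Eckhoff for $k$-tuples. If no point lies in more than $n-m$ of the sets, where $m\ge1$ and $n\ge m+k-1$, then at least $\binom{m+k-1}{k}$ of the $k$-tuples have empty intersection.

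Equality holds for the standard example [3], which consists of $m+k-1$ hyperplanes in general position and $n-m-k+1$ copies of the whole space. With $k=d+2$ and $m/n\to t$, the fraction of non-intersecting tuples tends to $t^{d+2}$. So $1-(1-\alpha)^{1/(d+2)}$ is optimal for convex sets in $E^{d+1}$, while Theorem 1.3 shows that it is not optimal for the halfspaces that arise from datasets.

## V. Conclusion

The fractional Kirchberger bound follows from two facts. The subsets with a given support form an interval under inclusion, and these intervals satisfy the binomial identity (2). The same count yields the finite-sample refinement, the best exponent $1/(d+1)$ for linear classification, and the optimal fractional Helly bound for convex sets.
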